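# A Speed Limit for Distributed Optimization with Nonconvex Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a nonlinear programming algorithm can keep its centralized step size when it runs over a network. The agents minimize the average of their private costs, subject to private equality constraints. For unconstrained convex problems the answer is known to be yes. We prove that for nonconvex problems it is no, for every differentiable, coordinate-free method that exchanges vectors and scalars. Memory, local computation, message length and knowledge of the graph are unrestricted.

Suppose that such a method is linearly stable under the centralized second-order conditions. Then, on every graph of diameter $D$, there is a saddle point that it leaves at an exponential rate of only $O(1/D)$ per round, although all agents have the same cost. We find the sharp dependence on curvature and constraint regularity, and attain it with an accelerated Lagrangian method. Without constraints, the diameter is replaced by the time needed for approximate averaging. In that case, a family of bounded-degree networks allows a network-independent speed exactly when it is a family of asymptotic expanders. Exchanging matrices removes the limit on every graph. We also show that no penalty sequence makes the distributed method of multipliers superlinear in the number of communication rounds.

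## I. Introduction

In multi-agent optimization, each agent knows one part of a problem and can talk only to its neighbors. A basic design goal is to let the agents run a standard algorithm, under its standard assumptions, with parameters that need not be changed as the network grows.

For convex costs this goal has been reached. EXTRA [2] and gradient tracking [3] converge with constant step sizes. NIDS [4] converges with the centralized step size on every connected graph. ProxSkip [5] even allows many full gradient steps between communications. These methods may be slow on a difficult instance, but on identical costs they reduce to gradient descent.

For nonconvex costs, Matei and Baras [1] applied Lagrangian methods and the method of multipliers to a lifted problem with private equality constraints. Their first algorithm needs every local Hessian to be positive definite. Their other two need only the centralized second-order condition, at the price of a globally chosen penalty and step size. Later guarantees on stability and saddle avoidance also tie the parameters to the network [6]–[8]. The parameter-free method of [9] uses vanishing steps. Divergence examples are known for particular algorithms [10].

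Worst-case complexity bounds [11]–[13] do not decide whether this tuning is necessary. They show that every method is slow on some hard instance, and in the convex case they coexist with NIDS. Table I summarizes the situation.

| Local costs | Methods | Result | Work |
|---|---|---|---|
| convex | particular | the centralized step size is admissible | [4], [5] |
| nonconvex | particular | convergence with network-dependent tuning | [1], [6]–[8] |
| either | first-order classes | slow convergence on a hard instance | [11]–[13] |
| nonconvex | all vector methods | fast descent on identical costs forces instability at a minimizer | this paper |

*Table I. Results on the tuning of distributed algorithms.*

In this paper we show that network-dependent tuning is unavoidable, and we determine how much speed it costs. The proof rotates the data of a saddle problem gradually across the network, until the saddle becomes a nondegenerate minimizer. The linearized iterates are trigonometric polynomials in the rotation angle. An inequality of Remez then transfers their growth from the saddle to the minimizer.

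The same inequality addresses the superlinear rate left open in [1]. Counted in outer iterations, superlinear convergence without regularity follows from Fernández and Solodov [14]. We show that it is impossible when counted in communication rounds.

Several ingredients have earlier sources.

- Viewing iterates as polynomials in a problem parameter follows Arjevani and Shamir [15].
- Bounding growth exponents through analytic dependence goes back to Herman [16]. Slow twists appear in Lieb, Schultz and Mattis [17].
- Placing data at the ends of a diameter follows [11].
- Our first algorithm uses Nesterov's momentum [18], and Chebyshev preconditioning of constraints as in [19]. Our third uses the curvature tracking of [20], [21].

Section II describes the model, and Section III gives the results and algorithms. Section IV introduces the twisted problems. Section V proves the limits, and Section VI analyzes the algorithms. The supporting results are proved in the Appendix.

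*Notations and definitions.* The transpose of $A$ is $A'$, without conjugation. Its spectral norm, Frobenius norm and spectral radius are $\|A\|$, $\|A\|_F$ and $\rho(A)$. The coordinate vectors are $e_1,e_2,\dots$, and $\Pi=\mathbf 1\mathbf 1'/N$ is the averaging matrix. An $N\times N$ matrix acts blockwise on $\mathbf x=(x_1,\dots,x_N)$. A bar denotes an average over the agents. The Chebyshev polynomial of degree $d$ is $\mathrm{Ch}_d$. For $0<s<1$,
$$
\mathrm{Ch}_d\!\left(\frac{1+s^2}{1-s^2}\right)=\cosh(2d\operatorname{artanh}s). \tag{1}
$$
We also use that $\operatorname{artanh}s\le1.1s$ for $0\le s\le1/2$.

## II. Problem description

### A. Communication model

There are $N\ge2$ agents on a connected undirected graph $\mathcal G$ of diameter $D$. Agent $i$ knows a cost $f_i:\mathbb R^n\to\mathbb R$ and possibly a constraint function $h_i:\mathbb R^n\to\mathbb R$. All agents know a starting point $x^0$.

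In round $k$, each agent sends each neighbor a list of vectors in $\mathbb R^n$ and scalars. The list has any prescribed finite length. It is a function of the agent's data, of $x^0$, and of all messages the agent received in earlier rounds. After round $k$, the agent forms an estimate $x_{i,k}$ from its data, $x^0$ and the messages received so far. These local functions may depend arbitrarily on $\mathcal G$, the agent, the neighbor, the round and the problem class.

**Assumption II.1 (vector method).**

(a) Let $U$ be orthogonal. Replace an agent's data by $(f_i\circ U',\pm h_i\circ U')$, and multiply $x^0$ and its received vectors by $U$, keeping its received scalars fixed. Then its sent vectors and its estimate are multiplied by $U$, and its sent scalars are unchanged.

(b) For quadratic $f_i$ and linear $h_i$, the local functions are differentiable with respect to $x^0$ and the received messages.

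Part (a) says that the method depends neither on the coordinate axes nor on the sign with which a constraint is written.

**Remark II.1.** The three algorithms of [1] are vector methods when started with zero multipliers. For the method of multipliers, the penalties and the numbers of inner steps may follow any prescribed schedule. Other examples are EXTRA, NIDS, gradient tracking, ADMM with uniquely solvable subproblems, and their variants with momentum or local steps. An agent may use its own Hessian and may announce its eigenvalues. Empty messages allow directed and time-varying links. □

### B. Optimization model

The agents wish to solve
$$
(\mathrm P)\qquad \min_x\ f(x)=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad h(x)=0,
$$
where $h$ collects the constraints that are present. The columns of $\nabla h$ are their gradients. Fix $m,\sigma\in(0,1/4]$. We use the usual centralized conditions, normalized so that the upper bounds equal one.

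**Assumption II.2.** The data are $C^2$, and $(x^*,\mu^*)$ satisfies $h(x^*)=0$ and $\nabla f(x^*)+\nabla h(x^*)\mu^*=0$. The matrices
$$
A=\nabla h(x^*),\qquad H=\nabla^2f(x^*)+\sum_i\mu_i^*\nabla^2h_i(x^*)
$$
satisfy $\sigma^2I\preceq A'A\preceq I$, $\|H\|\le1$, and $z'Hz\ge m\|z\|^2$ for all $z\in\mathrm{Null}(A')$.

A *quadratic problem* $Q$ has $f_i(x)=\frac12x'H_ix$ with $H_i$ symmetric, and $h_i(x)=a_i'x$. Let $\mathcal Q$ be the class of quadratic problems with all $\|H_i\|\le1$ that satisfy Assumption II.2 at $(0,0)$. Let $\mathcal Q^0\subset\mathcal Q$ consist of those without constraints.

For a given method, let $J_k(Q)$ be the derivative of $(x_{1,k},\dots,x_{N,k})$ with respect to $x^0$ at $x^0=0$. Define the *exponents*
$$
\gamma(Q)=\limsup_{k\to\infty}\frac1k\log\|J_k(Q)\|_F,\qquad \gamma(\mathcal Q)=\sup_{Q\in\mathcal Q}\gamma(Q),
$$
and define $\gamma(\mathcal Q^0)$ likewise. The method is *stable* on a class if the exponent of that class is at most zero. This only excludes exponential amplification of a small initial error at a minimizer.

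We measure descent on two problems with curvature $-\nu$ in the feasible direction $e_1$, where $0\le\nu\le1/4$.

- The problem $S^0_\nu$ has $n\ge2$, no constraints, and $H_i=\mathrm{diag}(-\nu,1,\dots,1)$ for all $i$.
- The problem $S_\nu$ has $n\ge3$ and $H_i=\mathrm{diag}(-\nu,-\nu,1,\dots,1)$ for all $i$. Two agents $p,q$ at distance $D$ have constraints
$$
a_p=\frac{e_2}{\sqrt2},\qquad a_q=\frac{e_2\cos\omega+e_3\sin\omega}{\sqrt2},\qquad \omega=2\arcsin\sigma .
$$

For $\nu>0$, the origin is a saddle point of both problems, so a large exponent is desirable. Gradient descent with step $\alpha$, started on the first axis, moves away from it at the rate $\log(1+\alpha\nu)$ per step.

## III. Main results

### A. The speed limit

**Theorem III.1.** On every connected graph, every vector method satisfies
$$
\gamma(S_\nu)\le\gamma(\mathcal Q)+\frac{3\sigma\sqrt{m+\nu}}{D}. \tag{2}
$$
Algorithm $(\mathrm B_1)$ below is a vector method with
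$$
\gamma(\mathcal Q)\le-\frac{\sigma\sqrt m}{48D},\qquad
\gamma(S_\nu)\ge\frac{\sigma(\sqrt{m+\nu}-\sqrt m)}{48D}. \tag{3}
$$
Hence (2) is sharp, up to an absolute constant, for every graph and all $m,\nu,\sigma$ in the stated ranges.

Without constraints, a different graph parameter appears. For $0<\varepsilon<1/2$, let the *averaging time* $T_\varepsilon$ be the least integer $r$ for which some real matrix $P$ satisfies
$$
\|P-\Pi\|\le\varepsilon,\qquad P_{ij}=0\quad\text{whenever }\operatorname{dist}(i,j)>r. \tag{4}
$$
Clearly $T_\varepsilon\le D$. Also $T_\varepsilon\ge1$. Indeed, conjugation by the diagonal matrix of the $N$th roots of unity fixes every diagonal $P$, and moves $\Pi$ by a distance of one.

**Theorem III.2.** The following hold on every connected graph.

(a) Suppose that two sets, each of at least $\delta N$ agents, are at distance $r\ge1$, and that $m+\nu\le\delta/8$. For $n\ge2$, every vector method satisfies
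$$
\gamma(S^0_\nu)\le\gamma(\mathcal Q^0)+\frac2r\sqrt{\frac{m+\nu}{\delta}}.
$$

(b) For $n\ge4N+1$ and $4\sqrt{m+\nu}\le\varepsilon<1/2$, every vector method satisfies
$$
\gamma(S^0_\nu)\le\gamma(\mathcal Q^0)+\frac{5\sqrt{m+\nu}}{\varepsilon T_\varepsilon}.
$$

(c) For $\nu>0$ and $\varepsilon=\min\{m,\nu\}/64$, Algorithm $(\mathrm B_2)$ below is a vector method with $\gamma(\mathcal Q^0)<0$ and $\gamma(S^0_\nu)\ge\nu/(4T_\varepsilon)$.

Say that a method *takes $\tau$ steps of size $\alpha$ per round* if, on the relevant saddle problems,
$$
x_{i,k}=(1+\alpha\nu)^{\lfloor\tau k\rfloor}x^0\qquad\text{for all }x^0\in\mathbb Re_1 .
$$
The two Lagrangian algorithms of [1] have this property with $\tau=1$. So do EXTRA, NIDS and gradient tracking.

**Corollary III.1.** Let a vector method take $\tau$ steps of size $\alpha\in(0,1]$ per round.

(a) Stability on $\mathcal Q$ with $m=\sigma=1/4$ requires $\tau\alpha\le3/D$.

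(b) If two sets of at least $N/4$ agents are at distance $r\ge1$, stability on $\mathcal Q^0$ with $m=1/64$ requires $\tau\alpha\le46/r$.

If one of these bounds fails and the method is linear on quadratic problems, then on some problem of that class its iterates are unbounded for almost every $x^0$.

*Proof.* The saddle exponent is at least $\tau\log(1+\alpha\nu)\ge\tau\alpha\nu/(1+\nu)$. Apply (2) with $\nu=1/4$, or Theorem III.2(a) with $\nu=1/64$ and $\delta=1/4$. If the bound fails, some $Q$ in the class has $\gamma(Q)>0$. For a linear method, the starting points with bounded iterates then form a proper subspace. ∎

On a ring, the step size must therefore be $O(1/N)$ when $\tau=1$, already for planar problems with condition number 64. Even on a complete graph, the total step $\tau\alpha$ per round is bounded by an absolute constant.

Say that a family of graphs allows a *network-independent speed* if, for all $m,\nu\in(0,1/4]$, there is $c>0$ with the following property. For each graph in the family and each $n\ge2$, some vector method is stable on $\mathcal Q^0$ and has $\gamma(S^0_\nu)\ge c$.

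A sequence of connected bounded-degree graphs with $N\to\infty$ is a sequence of *asymptotic expanders* if, for each $\delta\in(0,1/2]$, there is $c_\delta>0$ such that every vertex set $X$ with $\delta N\le|X|\le N/2$ has more than $c_\delta|X|$ outside neighbors.

**Corollary III.2.** A family allows a network-independent speed if and only if $T_\varepsilon$ is bounded on it for each $\varepsilon\in(0,1/2)$. For bounded-degree graphs with $N\to\infty$, this holds if and only if they are asymptotic expanders.

*Proof.* For necessity, apply Theorem III.2(b) with $m=\nu=\varepsilon^2/32$. Sufficiency is Theorem III.2(c).

Boundedness of every $T_\varepsilon$ says that the direct sum of the matrices $\Pi$ is a norm limit of operators supported within a bounded graph distance of the diagonal. By [22, Theorem C and Lemma 2.8], for bounded degrees this is equivalent to asymptotic expansion. ∎

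**Corollary III.3.** Suppose that a vector method does not move when $x^0$ is feasible and minimizes every $f_i$. Then $\gamma(\mathcal Q)\ge-3\sigma\sqrt m/D$. In particular, for any prescribed penalties and inner steps, the method of multipliers of [1] fails to be superlinear in the number of rounds on some quadratic problem in $\mathbb R^3$.

*Proof.* On $S_0$, every point of $\mathbb Re_1$ is left fixed. Thus $\gamma(S_0)\ge0$, and (2) applies. ∎

Convergence bounds of this product form are known in first-order models for convex problems [11], [13]. The main new content of (2) is the case $\nu>0$.

### B. Distributed algorithms

Here and in Section VI, $k$ counts iterations. An iteration may take several rounds, and exponents are always measured per round.

**Algorithm $(\mathrm B_1)$.** Put $\beta=(1-\sqrt m)/(1+\sqrt m)$ and $d=\lceil5/\sigma\rceil$. Define polynomials $\psi$ and $\kappa$ by
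$$
\psi(t)=1-t\kappa(t)=\mathrm{Ch}_d\!\left(\frac{1+\sigma^2-2t}{1-\sigma^2}\right)\Big/\mathrm{Ch}_d\!\left(\frac{1+\sigma^2}{1-\sigma^2}\right).
$$
With $A_k=\nabla h(x_k)$ and $K_k=\kappa(A_k'A_k)$, iterate
$$
\begin{aligned}
\hat\mu_k&=4\mu_{k-1}-6\mu_{k-2}+4\mu_{k-3}-\mu_{k-4},\\
\mu_k&=\hat\mu_k-K_kA_k'\big(\nabla f(x_k)+A_k\hat\mu_k\big),\\
\xi_{k+1}&=x_k-\nabla f(x_k)-A_k\big(\mu_k+K_kh(x_k)\big),\\
x_{k+1}&=\xi_{k+1}+\beta(\xi_{k+1}-\xi_k).
\end{aligned} \tag{5}
$$
Initially $\xi_{-1}=\xi_0=x_0=x^0$ and $\mu_{-1}=\dots=\mu_{-4}=\mu^0$. For the exponents we take $\mu^0=0$.

Each agent stores a copy of the primal variables and its own multipliers. A product $A_kv$ is a sum of local vectors. It can be collected and broadcast on a breadth-first tree in $2D$ rounds, with one vector per message. Products with $A_k'$ are local.

Each application of $K_k$ needs $d-1$ sums, so an iteration needs $2d$ sums and at most $24D/\sigma$ rounds. The coefficient of $\nabla h_i$ in every sum changes sign with $h_i$, so Assumption II.1 holds.

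**Algorithm $(\mathrm B_2)$.** For a problem without constraints, take $P$ as in (4) with $r=T_\varepsilon$, and iterate
$$
y_{i,k}=x_{i,k}-\nabla f_i(x_{i,k}),\qquad
\mathbf x_{k+1}=P(\mathbf y_k-\mathbf y_{k-D})+\Pi\mathbf y_{k-D}. \tag{6}
$$
Here $x_{i,0}=x^0$, and $y_{i,k}=x^0$ for $k<0$. The agents relay all the vectors $y_{j,k}$. An iteration takes $T_\varepsilon$ rounds, since $\mathbf y_{k-D}$ has already had time to reach everyone.

**Algorithm $(\mathrm B_3)$.** This algorithm exchanges matrices. It distributes any iteration $z_{k+1}=z_k-\alpha\bar\Phi(z_k)$ in which agent $i$ knows $\Phi_i$.

Gradient descent has $\Phi_i=\nabla f_i$. The first-order augmented Lagrangian method has $z=(x,\mu)$ and
$$
\Phi_i=\big(\nabla f_i+N(\mu_i+ch_i)\nabla h_i,\ -Nh_ie_i\big),
$$
where the constraint terms are omitted for agents without a constraint.

Let $\partial\Phi_i$ be the Jacobian, and put $\mathcal T_i(z)=(\Phi_i(z)-\partial\Phi_i(z)z,\ \partial\Phi_i(z))$. Let $W$ be a doubly stochastic matrix supported on the edges and the diagonal, with $\rho(W-\Pi)<1$. In each round, set
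$$
\begin{aligned}
z_{i,k+1}&=z_{i,k}-\alpha(b_{i,k}+B_{i,k}z_{i,k}),\\
(b,B)_{i,k+1}&=\sum_jW_{ij}(b,B)_{j,k}+\mathcal T_i(z_{i,k+1})-\mathcal T_i(z_{i,k}).
\end{aligned} \tag{7}
$$
The manifold $\mathcal M$ defined by $\sum_i(b_i,B_i)=\sum_i\mathcal T_i(z_i)$ is invariant. For the exponents we start from $x^0$, zero multipliers and $(b,B)_{i,0}=\mathcal T_i(z_{i,0})$.

**Theorem III.3.** Let the $\Phi_i$ be $C^2$, let $\bar\Phi(z^*)=0$, and put $B^*=\partial\bar\Phi(z^*)$. At the fixed point $z_i=z^*$, $(b_i,B_i)=(-B^*z^*,B^*)$, the Jacobian of (7) on $\mathcal M$ has spectral radius at most
$$
\max\{\rho(I-\alpha B^*),\ \rho(W-\Pi)\}.
$$
On quadratic problems, $\gamma(Q)\le\log\rho(I-\alpha B^*)$, and both saddle exponents are at least $\log(1+\alpha\nu)$.

With matrix messages, therefore, any parameters that make the centralized iteration exponentially stable work locally on every connected graph.

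### C. Considerations on the results

The finite speed of information does not by itself give these limits. On a ring, consider the incremental method $x_{i,k+1}=(I-H_i)x_{i-1,k}$. Its exponent on $S^0_\nu$ is $\log(1+\nu)$ for every $N$. On each member of $\mathcal Q^0$ with diagonal Hessians, the arithmetic–geometric mean inequality gives an exponent of at most $\log(1-m)$. Errors grow along a concave arc and are absorbed afterwards. Theorem III.2 shows that no vector method can arrange such absorption for all noncommuting Hessians.

Assumption II.1 is a real restriction. It excludes methods that transmit a Hessian column by column or broadcast signed constraint gradients. It also excludes rules that are not differentiable at the solution, such as normalized steps. For a nonlinear method, the limits concern its linearization at the solution. The absolute constants are not optimized, and parts (b) and (c) of Theorem III.2 use different accuracies $\varepsilon$.

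In [1], every agent has a constraint. To match that setting, give each agent other than $p,q$ a new coordinate and constrain it to be zero. The proofs are unchanged.

## IV. A family of twisted optimization problems

A *twist* is a family of orthogonal matrices $U_i(\theta)$, one for each agent, such that:

1. the entries are trigonometric polynomials in $\theta$, and $U_i(0)=I$;
2. for every edge $\{i,j\}$, the entries of $U_i(\theta)'U_j(\theta)$ have degree at most one.

For example, let $\varphi_i$ be integers that differ by at most one on each edge. Rotations of the $(e_1,e_2)$-plane through the angles $\varphi_i\theta$ then form a twist. We call it the *planar twist* defined by $\varphi$.

Given a quadratic problem $Q$, let $Q_\theta$ have the data $U_iH_iU_i'$ and $U_ia_i$. In its own rotated coordinates, each agent sees the same data for all $\theta$. The angle matters only when a vector crosses an edge.

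**Proposition IV.1.** Let $d_0$ bound the degrees of the $U_i$. For every vector method, $\|J_k(Q_\theta)\|_F^2$ is a trigonometric polynomial of degree at most $2(k+d_0)$.

*Proof.* Apply Assumption II.1(a) with $U=-I$ and the minus sign. This leaves quadratic data unchanged. By induction on the rounds, all vector messages are odd functions of $x^0$, and all scalar messages are even. At $x^0=0$, the vectors therefore vanish and the scalars have zero derivative.

Next apply the assumption with $U=U_i(\theta)$ at agent $i$. A second induction shows that the scalar messages at $x^0=0$ are the same for $Q_\theta$ as for $Q$.

Let $v$ be a message vector or an estimate produced by agent $i$. For the problem $Q$, let $C_{v0}$ and $C_{vu}$ be the partial derivatives of its local function with respect to $x^0$ and to a received vector $u$. They are evaluated along the run from $x^0=0$. By Assumption II.1(a), the corresponding derivatives for $Q_\theta$ are $U_iC_{v0}U_i'$ and $U_iC_{vu}U_i'$.

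For $Q_\theta$, put $\hat v=U_i'\,\mathrm dv/\mathrm dx^0$. The scalars contribute nothing to the chain rule, so
$$
\hat v=C_{v0}U_i'+\sum_uC_{vu}\,\big(U_i'U_{j(u)}\big)\,\hat u,
$$
where $j(u)$ is the neighbor that sent $u$. The matrices $C$ do not depend on $\theta$. By induction, $\hat v$ has degree at most $k+d_0$ whenever $v$ is computed from the first $k$ rounds. Finally, $\|J_k(Q_\theta)\|_F^2=\sum_i\|\hat x_{i,k}\|_F^2$. ∎

## V. Analysis of the speed limit

### A. Supporting results

The following two results are proved in the Appendix. The first transfers growth from a problem to its twists.

**Lemma V.1.** For every vector method, quadratic problem, twist, integer $R\ge1$ and $s\in(0,1)$,
$$
\gamma(Q)\le\sup\{\gamma(Q_\theta):|\sin(R\theta/2)|\ge s\}+\frac2R\operatorname{artanh}s .
$$

The second produces a twist from any obstruction to fast averaging.

**Proposition V.1.** Let $n\ge4N+1$ and $0<\varepsilon<1/2$. There is a twist for which the vectors $w_i=U_i(\theta)e_1$ satisfy
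$$
\Big\|\frac1N\sum_iw_iw_i'\Big\|\le1-\frac{\varepsilon^2}4\sin^2\frac{T_\varepsilon\theta}2\qquad\text{for all }\theta .
$$

### B. Problems with private constraints

*Proof of (2).* Apply to $S_\nu$ the planar twist with $\varphi_i=\operatorname{dist}(p,i)$. The costs and $a_p$ are unchanged. With $\vartheta=D\theta$, the other constraint vector becomes
$$
a_q=\frac{-e_1\cos\omega\sin\vartheta+e_2\cos\omega\cos\vartheta+e_3\sin\omega}{\sqrt2}.
$$
The Gram matrix of $a_p,a_q$ has eigenvalues $(1\pm\cos\omega\cos\vartheta)/2$, which lie in $[\sigma^2,1]$.

The feasible space is spanned by $e_4,\dots,e_n$ and $z=e_1\sin\omega+e_3\cos\omega\sin\vartheta$. We have
$$
z'Hz-m\|z\|^2=(1-m)\cos^2\omega\sin^2\vartheta-(m+\nu)\sin^2\omega .
$$
Hence the twisted problem belongs to $\mathcal Q$ whenever
$$
|\sin D\theta|\ge s:=\tan\omega\,\sqrt{\frac{m+\nu}{1-m}}.
$$
Since $\tan\omega\le2\sigma/(1-2\sigma^2)\le16\sigma/7$, we get $s\le2.7\sigma\sqrt{m+\nu}<1/2$. Lemma V.1 with $R=2D$ gives
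$$
\gamma(S_\nu)\le\gamma(\mathcal Q)+\frac{1.1s}D\le\gamma(\mathcal Q)+\frac{3\sigma\sqrt{m+\nu}}D.\qquad∎
$$

### C. Problems without constraints

*Proof of Theorem III.2(a).* Let $X,Y$ be the two sets. Apply to $S^0_\nu$ the planar twist with $\varphi_i=\min\{\operatorname{dist}(i,X),r\}$.

The twisted Hessians equal the identity on the orthogonal complement of the plane. On the plane they equal $-\nu I+(1+\nu)v_iv_i'$, where $v_i=U_ie_2$. The vectors $v_i$ are constant on $X$ and on $Y$, and the angle between the two values is $r\theta$. Therefore, on the plane,
$$
\frac1N\sum_iv_iv_i'\succeq\delta(1-|\cos r\theta|)I\succeq\frac\delta2\sin^2(r\theta)\,I .
$$
The twisted problem is thus in $\mathcal Q^0$ when $|\sin r\theta|\ge s:=\sqrt{2(m+\nu)/\delta}$. Here $s\le1/2$, and Lemma V.1 with $R=2r$ gives the result. ∎

*Proof of Theorem III.2(b).* Use the twist of Proposition V.1. The twisted Hessians are $I-(1+\nu)w_iw_i'$. Their average is at least
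$$
\Big(-\nu+\frac{\varepsilon^2}4\sin^2\frac{T_\varepsilon\theta}2\Big)I .
$$
The twisted problem is thus in $\mathcal Q^0$ when $|\sin(T_\varepsilon\theta/2)|\ge s:=2\sqrt{m+\nu}/\varepsilon$. Again $s\le1/2$, and Lemma V.1 with $R=T_\varepsilon$ gives the result. ∎

## VI. Convergence analysis of the distributed algorithms

### A. Supporting results

We use Ostrowski's theorem [23, §10.1]. If the Jacobian of a $C^1$ map at a fixed point has spectral radius $\rho<1$, then iterates that start nearby converge to that point, with error $O(\rho_1^k)$ for every $\rho_1>\rho$.

We also need a stability margin for Nesterov's recursion. It is proved in the Appendix.

**Lemma VI.1.** Let $z\in\mathbb C$ satisfy $|z|\ge1-\sqrt m/2$, and put $w=1/z$. For every $t\in[0,1-m]$,
$$
\big|1-tw(1+\beta-\beta w)\big|>\frac{|1-w|^4}{100}.
$$

The fourth-order extrapolation in (5) is chosen so that the effect of inexact projections fits within this margin.

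### B. Accelerated Lagrangian method – Algorithm $(\mathrm B_1)$

**Theorem VI.1.** Let Assumption II.2 hold. If $(x^0,\mu^0)$ is close enough to $(x^*,\mu^*)$, then the iterates (5) satisfy
$$
\|x_k-x^*\|+\|\mu_k-\mu^*\|=O\big((1-\sqrt m/2)^k\big).
$$

*Proof.* The iteration is a $C^1$ map of the state $(\xi_k,\xi_{k-1},\mu_{k-1},\dots,\mu_{k-4})$, and $(x^*,\mu^*)$ gives a fixed point. We show that the Jacobian has no eigenvalue $z$ with $|z|\ge1-\sqrt m/2$.

Such an eigenvalue would give a solution $\xi_k=z^k\xi$, $\mu_k=z^k\mu$ of the linearized recursion, with $(\xi,\mu)\ne0$. Put
$$
w=1/z,\qquad \phi=(1-w)^4,\qquad b=1+\beta-\beta w,\qquad x=b\xi .
$$
Since $|w|\le4/3$, we have $|\phi|<30$ and $|wb|<5$.

Let $K=\kappa(A'A)$, $M=I-AKA'=\psi(AA')$ and $g=Hx+A\mu$. Both $h$ and the gradient of the Lagrangian vanish at the fixed point. The linearized equations are therefore
$$
\mu=(1-\phi)\mu-KA'\big(Hx+(1-\phi)A\mu\big),\qquad \xi=w(Mx-g). \tag{8}
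$$
Use the subscripts $\parallel$ and $\perp$ for components in $\mathrm{Null}(A')$ and $\mathrm{Range}(A)$. The matrix $M$ is the identity on the first space. By (1),
$$
|\psi(t)|\le2e^{-2d\sigma}<\eta:=10^{-4}\qquad\text{for }\sigma^2\le t\le1,
$$
so $M$ has norm at most $\eta$ on the second.

*The normal component.* Multiplying the first equation of (8) by $A$ and rearranging gives
$$
\big(I-(1-\phi)M\big)g=\phi MHx .
$$
Hence $\|g_\perp\|\le\eta|\phi|\,\|x\|/(1-31\eta)\le2\eta|\phi|\,\|x\|$. The second equation of (8) now yields $\|\xi_\perp\|\le5\eta\|\xi_\perp\|+10\eta|\phi|\,\|\xi\|$. Thus
$$
\|\xi_\perp\|\le11\eta|\phi|\,\|\xi\|. \tag{9}
$$

*The tangential component.* Let $H_\parallel$ be the compression of $H$ to $\mathrm{Null}(A')$. It is symmetric, with spectrum in $[m,1]$. Since $g_\parallel=(Hx)_\parallel$,
$$
\big(I-wb(I-H_\parallel)\big)\xi_\parallel=-wb\,(H\xi_\perp)_\parallel .
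$$
By Lemma VI.1, every singular value of the matrix on the left exceeds $|\phi|/100$. By (9), the right side has norm at most $55\eta|\phi|\,\|\xi\|$. It follows that $\|\xi_\parallel\|\le0.55\|\xi\|$. This includes the case $\phi=0$, where $\xi_\parallel=0$.

Inequality (9) also gives $\|\xi_\perp\|\le0.033\|\xi\|$, so $\xi=0$. The first equation of (8) becomes $\mu=(1-\phi)\psi(A'A)\mu$. Since $31\eta<1$, we get $\mu=0$, a contradiction. Ostrowski's theorem completes the proof. ∎

*Proof of (3).* On quadratic problems the iteration is linear, and it takes at most $24D/\sigma$ rounds. Theorem VI.1 therefore gives the first inequality.

On $S_\nu$, start from $x^0=e_1$. The multipliers remain zero and the primal iterates remain on the first axis, where
$$
\xi_{k+1}=(1+\nu)x_k=(1+\nu)\big((1+\beta)\xi_k-\beta\xi_{k-1}\big),\qquad \xi_{-1}=\xi_0=1 .
$$
For $\nu=0$ the sequence is constant, as required.

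For $\nu>0$, the characteristic polynomial is positive at $0$ and equals $-\nu$ at $1$. It has one root in $(0,1)$ and one root $1+y>1$. The larger root occurs in the solution, because $\xi_{-1}=\xi_0\ne0$. It satisfies
$$
y(y+1-\beta)=\nu\big(1+(1+\beta)y\big).
$$
Since $1-\beta\le2\sqrt m$, we obtain $y\ge\sqrt{m+\nu}-\sqrt m$. Hence $\log(1+y)\ge(\sqrt{m+\nu}-\sqrt m)/2$. Dividing by the number of rounds gives the second inequality. ∎

### C. Approximate averaging – Algorithm $(\mathrm B_2)$

*Proof of Theorem III.2(c).* For stacked vectors, use the norm $\|\mathbf x\|^2=\frac1N\sum_i\|x_i\|^2$. By (6), $\mathbf x_k=\mathbf 1\otimes z_k+\mathbf d_k$, where $z_0=x^0$, $\mathbf d_0=0$ and
$$
z_{k+1}=\bar y_k,\qquad \mathbf d_{k+1}=(P-\Pi)(\mathbf y_k-\mathbf y_{k-D}).
$$

Consider a problem in $\mathcal Q^0$. We have $\|I-\bar H\|\le1-m$ and $\|I-H_i\|\le2$. For $k\ge D$, this gives
$$
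\|z_{k+1}\|\le(1-m)\|z_k\|+2\|\mathbf d_k\|,\qquad
\|\mathbf d_{k+1}\|\le2\varepsilon\big(\|\mathbf x_k\|+\|\mathbf x_{k-D}\|\big).
$$
Put $V_k=\max\{\|z_k\|,4\|\mathbf d_k\|/m\}$. Since $\|\mathbf x_k\|\le2V_k$ and $\varepsilon\le m/64$,
$$
V_{k+1}\le(1-m/2)\max\{V_k,V_{k-D}\}.
$$
Hence $\gamma(\mathcal Q^0)<0$.

On $S^0_\nu$, start from $e_1$ and identify the first axis with $\mathbb R$. We show by induction that $z_k$ increases and that $\|\mathbf d_k\|\le\nu z_k/4$. If this holds up to $k$, then
$$
z_{k+1}\ge(1+\nu)(1-\nu/4)z_k\ge(1+\nu/2)z_k .
$$
Moreover, $\|\mathbf y_j\|\le2z_k$ for all $j\le k$. So $\|\mathbf d_{k+1}\|\le4\varepsilon z_k\le\nu z_{k+1}/4$, which closes the induction. Therefore $\gamma(S^0_\nu)\ge\log(1+\nu/2)/T_\varepsilon\ge\nu/(4T_\varepsilon)$. ∎

### D. Matrix messages – Algorithm $(\mathrm B_3)$

*Proof of Theorem III.3.* Let dots denote the components of a tangent vector to $\mathcal M$ at the fixed point. Put $y_i=\dot b_i+\dot B_iz^*$.

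The map $z\mapsto\Phi_i(z)+\partial\Phi_i(z)(z^*-z)$ has zero derivative at $z^*$. Consequently $\sum_iy_i=0$, and the linearization of (7) satisfies
$$
\mathbf y^+=W\mathbf y,\qquad \dot z_i^+=(I-\alpha B^*)\dot z_i-\alpha y_i .
$$
On the invariant subspace where $\mathbf y=0$ and all $\dot z_i=0$, we have $\sum_i\dot B_i=0$ and $\dot B_i^+=\sum_jW_{ij}\dot B_j$. The Jacobian is thus block triangular. Its diagonal blocks are copies of $I-\alpha B^*$ and of $W$ restricted to $\mathbf 1^\perp$. This proves the first claim.

On a quadratic problem, each $\Phi_i$ is linear. Then $b_{i,k}=0$ and
$$
B_{i,k}=\sum_j[W^k]_{ij}\,\partial\Phi_j\longrightarrow B^* .
$$
Use a norm in which $I-\alpha B^*$ has norm arbitrarily close to its spectral radius. This gives $\gamma(Q)\le\log\rho(I-\alpha B^*)$.

On either saddle problem, the first coordinate vector is an eigenvector of every $\partial\Phi_j$, with eigenvalue $-\nu$. The same is then true of every $B_{i,k}$. Each round multiplies that vector by $1+\alpha\nu$. ∎

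## Appendix

### A. Proofs of the supporting results for the speed limit

We use the Remez inequality [24, Theorem 5.1.1] in the following form. If a real polynomial of degree at most $d$ has absolute value at most one on a subset of $[0,1]$ of measure at least $1-s^2$, then its absolute value on $[0,1]$ is at most $\mathrm{Ch}_d\big((1+s^2)/(1-s^2)\big)$.

*Proof of Lemma V.1.* If the supremum is $+\infty$, there is nothing to prove. Otherwise let $g$ be any larger real number. Define
$$
p_k(\theta)=\sum_{j=0}^{R-1}\Big(\|J_k(Q_{\theta+2\pi j/R})\|_F^2+\|J_k(Q_{-\theta+2\pi j/R})\|_F^2\Big).
$$
By Proposition IV.1, this is a nonnegative trigonometric polynomial of degree at most $2(k+d_0)$. It is even and has period $2\pi/R$, so it is a linear combination of the functions $\cos(jR\theta)$. Hence
$$
p_k(\theta)=P_k(u),\qquad u=\sin^2(R\theta/2),
$$
for a polynomial $P_k$ of degree at most $2(k+d_0)/R$.

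All $2R$ angles in the sum have the same value of $u$. By the choice of $g$, we have $\sup_ke^{-2gk}P_k(u)<\infty$ for each $u\in[s^2,1]$. The closed sets
$$
E_c=\{u\in[s^2,1]:P_k(u)\le ce^{2gk}\text{ for all }k\},\qquad c=1,2,\dots,
$$
therefore increase to $[s^2,1]$.

Given $s_1\in(s,1)$, some $E_c$ has measure at least $1-s_1^2$. The Remez inequality and (1) give
$$
\|J_k(Q)\|_F^2\le P_k(0)\le c\exp\Big(2gk+\frac{4(k+d_0)}R\operatorname{artanh}s_1\Big).
$$
Thus $\gamma(Q)\le g+(2/R)\operatorname{artanh}s_1$. Let $s_1$ decrease to $s$, and let $g$ decrease to the supremum. ∎

*Proof of Proposition V.1.* Write $T=T_\varepsilon$.

*Step 1: a dual certificate.* Consider the subspace of matrices supported on pairs at distance less than $T$. Its distance from $\Pi$ in the spectral norm exceeds $\varepsilon$. The dual of the spectral norm is the nuclear norm. Hence there is a matrix $Y$ of nuclear norm one such that
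$$
Y_{ij}=0\quad\text{if }\operatorname{dist}(i,j)<T,\qquad \operatorname{tr}(Y'\Pi)>\varepsilon .
$$
The singular value decomposition gives $Y_{ij}=u_i'v_j/N$, for vectors $u_i,v_j\in\mathbb R^N$ with
$$
\frac1N\sum_i\|u_i\|^2=\frac1N\sum_j\|v_j\|^2=1 .
$$
In particular, $\bar u'\bar v>\varepsilon$, and $u_i\perp v_j$ whenever $\operatorname{dist}(i,j)<T$.

*Step 2: the rotations.* Put $E_{i,-1}=\{0\}$, $E_{i,T}=\mathbb R^N$, and
$$
E_{i,a}=\operatorname{span}\{u_j:\operatorname{dist}(i,j)\le a\},\qquad 0\le a<T .
$$
Let $Z_{i,a}$ be the orthogonal projection onto $E_{i,a}\cap E_{i,a-1}^\perp$. With $\zeta=e^{\sqrt{-1}\,\theta}$, define
$$
V_i=\sum_{a=0}^T\zeta^aZ_{i,a}.
$$
This matrix is unitary and symmetric, and it equals $I$ at $\theta=0$. Since $u_i\in E_{i,0}$ and $v_i\perp E_{i,T-1}$,
$$
V_iu_i=u_i,\qquad V_iv_i=\zeta^Tv_i . \tag{10}
$$
For neighbors $i,j$ and $a<T$, we have $E_{i,a}\subset E_{j,a+1}$, and the same holds with $i$ and $j$ exchanged. Hence $Z_{i,a}Z_{j,b}=0$ when $|a-b|\ge2$. It follows that $V_i^{-1}V_j$ has degree at most one.

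*Step 3: the rotations disagree.* Define $\Delta_u,\Delta_v\ge0$ by
$$
\Delta_u^2=\frac1N\sum_i\|(V_i-\bar V)\bar u\|^2,\qquad
\Delta_v^2=\frac1N\sum_i\|(V_i-\bar V)\bar v\|^2 .
$$
By (10) and the symmetry of the $V_i$,
$$
\begin{aligned}
\frac1N\sum_iv_i'(V_i-\bar V)\bar u&=\zeta^T\bar u'\bar v-\bar v'\bar V\bar u,\\
\frac1N\sum_iu_i'(V_i-\bar V)\bar v&=\bar u'\bar v-\bar v'\bar V\bar u .
\end{aligned}
$$
By the Cauchy–Schwarz inequality, the left sides have moduli at most $\Delta_u$ and $\Delta_v$. Subtracting gives $\Delta_u+\Delta_v\ge\varepsilon|\zeta^T-1|$. Therefore
$$
\Delta_u^2+\Delta_v^2\ge2\varepsilon^2\sin^2(T\theta/2). \tag{11}
$$

*Step 4: the twist.* Regard $\mathbb R\oplus\mathbb C^N\oplus\mathbb C^N$ as a real Euclidean space of dimension $4N+1$. Put
$$
U_i=1\oplus V_i\oplus V_i,\qquad w=(c_0,\bar u/2,\bar v/2),
$$
where $c_0>0$ makes $w$ a unit vector. Since $\|\bar u\|,\|\bar v\|\le1$, we have $c_0^2\ge1/2$. Extend $U_i$ by the identity to dimension $n$, and choose orthonormal coordinates in which $w=e_1$. By Step 2, the $U_i$ form a twist.

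The unit vectors $w_i=U_iw$ share a component of length $c_0$, so $0\le2c_0^2-1\le w_i'w_j\le1$. Consequently
$$
\Big\|\frac1N\sum_iw_iw_i'\Big\|^2\le\frac1{N^2}\sum_{i,j}(w_i'w_j)^2\le\|\bar w\|^2=1-\frac{\Delta_u^2+\Delta_v^2}4 .
$$
The claim follows from (11) and $\sqrt{1-t}\le1-t/2$. ∎

### B. Proof of the supporting result for the distributed algorithms

*Proof of Lemma VI.1.* Put $a=1-\sqrt m\ge1/2$ and $\chi(z)=z^2-(1+\beta)tz+\beta t$. The quantity to be bounded is $|\chi(z)|/|z|^2$.

Since $4\beta/(1+\beta)^2=1-m$, the discriminant of $\chi$ is nonpositive. Each root $\lambda$ therefore satisfies
$$
|\lambda|^2=\beta t=a\operatorname{Re}\lambda ,
$$
so it lies on the circle with center $a/2$ and radius $a/2$. Hence
$$
|z-\lambda|\ge|z-a/2|-a/2=\frac{|z|^2-a\operatorname{Re}z}{|z-a/2|+a/2}.
$$
Because $|z|^2>a$, the numerator satisfies
$$
|z|^2-a\operatorname{Re}z=\frac{(1+\sqrt m)|z|^2-a}2+\frac a2|z-1|^2>\frac{|z-1|^2}4 .
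$$
Because $|z|\ge3/4$, the denominator is at most $|z|+1\le7|z|/3$. Thus $|z-\lambda|>|z-1|^2/(10|z|)$ for both roots, and
$$
\frac{|\chi(z)|}{|z|^2}>\frac{|z-1|^4}{100|z|^4}=\frac{|1-w|^4}{100}.\qquad∎
$$
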